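\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\bar{Y}}
\newcommand{\bZ}{\bar{Z}}
\newcommand{\Rco}{\mathcal{R}^{co}}
\allowdisplaybreaks

\begin{document}
\title{Integrated Sensing and Communication with Rate-Limited Helpers That Cooperate Through the Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider integrated sensing and communication (ISAC) with a rate-limited state helper and a rate-limited feedback helper. We prove a single-letter inner bound in which the helpers cooperate through the channel, although no link joins them. It contains the bound of Chen, Boche, Oechtering and Skoglund. At any fixed distortion with positive rate-distortion function, and for almost every channel with nontrivial finite alphabets, it attains sum-rate optimal points that every finite-letter extension of their bound misses. It is the capacity-compression-distortion region for additive channels over finite abelian groups with uniform state, when the feedback signal is less noisy than the receiver's signal. This holds for logarithmic loss at all distortions and, for nondegenerate full-support noise, for difference distortion measures below a positive threshold.
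\end{abstract}

\section{Introduction}
The capacity of a state-dependent discrete memoryless channel is known when the encoder sees the state causally \cite{shannon} or noncausally \cite{gp}. For an encoder that receives only a rate-limited description of the state, an achievable rate was given by Heegard and El Gamal \cite{heg}. In integrated sensing and communication (ISAC), the sender must also estimate the state from a feedback signal. The resulting tradeoff was determined in \cite{kck,akwc} for a sender with direct access to that signal and no other state information.

Chen, Boche, Oechtering and Skoglund \cite{cbos} introduced an ISAC model in which the state and the feedback signal reach the sender through two separate rate-limited helpers. Their main theorem is an inner bound that combines Heegard--El Gamal coding with Berger--Tung compression \cite[Ch.~12]{egk}. To our knowledge it is the best single-letter bound available for the general model. They left open whether it is tight and whether its multi-letter extensions are larger. Their general capacity results assume that the receiver knows the state and that the state helper learns the message.

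In that scheme the feedback helper compresses its observation without decoding anything. The model allows more. The state helper speaks first, its index influences the channel input, and the feedback helper observes a channel output. Hence the state helper can arrange that a description of the state is decodable \emph{at the feedback helper}. The latter then forwards this description and spends no rate on channel noise.

Several earlier ideas are related. Cooperation between source encoders over a dedicated link goes back to Kaspi and Berger \cite{kb} and was studied under logarithmic loss in \cite{vrp}. Distributed compression with decoder actions is treated in \cite{as,spc}, and in \cite{apw} an encoder reaches one decoder through the output of another. Our state helper uses the common-layer multiple description code of Zhang and Berger \cite{zb}. Our feedback helper decodes one layer and compresses the remainder, as does the relay of Kang and Ulukus \cite{ku}. Modulo arithmetic is used to remove side information from a coding problem in \cite{kz}, and a modulo-sum channel with a rate-limited description at the receiver is solved in \cite{ary}.

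Our main result is an inner bound, valid for all finite-alphabet channels, that contains the one in \cite{cbos}. We prove two further facts about it. First, the improvement is generic. For a full-support feedback channel satisfying a nondegeneracy condition, the new bound meets the cut-set bound on the sum of the helper rates at points that no finite-letter extension of the old bound contains. Second, the new bound is tight for additive channels with uniform state in which the feedback signal is less noisy than the receiver's signal. This covers logarithmic loss at all distortions, and difference distortion measures at low distortion when the noise is nondegenerate and has full support. In these capacity results both helpers are rate-limited, the receiver is not given the state, and neither helper is given the message. We make no claim of tightness for general channels.

Section \ref{sec:results} states the model and the results, and Section \ref{sec:examples} evaluates them on two channels. Section \ref{sec:inner} proves the inner bound. Section \ref{sec:converse} contains the converse proofs and Section \ref{sec:ach} the remaining achievability proofs.

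\section{Models and Results}\label{sec:results}
Logarithms are to base two, $[a]^+=\max\{a,0\}$, $H_b$ is the binary entropy function, and $a*b=a(1-b)+b(1-a)$. We write $X_i^j=(X_i,\dots,X_j)$ and $X^n=X_1^n$. All random variables take finitely many values. Typicality is as in \cite{egk}.

\subsection{Models}
The model is that of \cite{cbos}. The state $S^n$ is i.i.d.\ $P_S$, and the memoryless channel $P_{YZ|XS}$ delivers $Y^n$ to the receiver and $Z^n$ to the feedback helper. The distortion measure is $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$.

\begin{definition}
An $(n,R,R_1,R_2)$ code has a message $M$, uniform on $[1:2^{nR}]$ and independent of $S^n$, and deterministic maps that produce
\begin{itemize}
\item the state helper's index $M_1\in[1:2^{nR_1}]$ from $S^n$,
\item the channel input $X^n$ from $(M,M_1)$,
\item the feedback helper's index $M_2\in[1:2^{nR_2}]$ from $Z^n$,
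\item the decoded message $\hat M$ from $Y^n$, and
\item the estimate $\hat S^n$ from $(M,M_1,M_2)$.
\end{itemize}
\end{definition}

\begin{definition}
A tuple $(R,R_1,R_2,D)$ is achievable if there are codes with $\Pr\{\hat M\ne M\}\to0$ and $\limsup_n\frac1n\sum_i\E d(S_i,\hat S_i)\le D$. The capacity-compression-distortion region $\mathcal C(D)$ is the section at $D$ of the closure of the set of achievable tuples.
\end{definition}

The inner bound of \cite[Theorem 1]{cbos} consists of the triples with
\begin{equation}\label{eq:old}
\begin{aligned}
R&\le I(U;Y|Q)-I(U;V_{11}|Q),\\
R_1&\ge I(V_{11};S|Q)+I(V_{12};S,Z|U,V_{11},V_2,Q),\\
R_2&\ge I(V_2;S,Z|U,V_{11},V_{12},Q),\\
R_1+R_2&\ge I(V_{11};S|Q)+I(V_{12},V_2;S,Z|U,V_{11},Q),
\end{aligned}
\end{equation}
for some $P_QP_SP_{V_{11}V_{12}|SQ}P_{UX|V_{11}Q}P_{YZ|XS}P_{V_2|ZQ}$ and some estimator based on $(Q,U,X,V_{12},V_2)$ with distortion at most $D$. Let $\mathcal B_k(D)$ be this region for the $k$-fold product of the source and the channel, normalized by $k$, with no limit on the auxiliary alphabets. Thus $\mathcal B_1(D)$ contains the bound of \cite{cbos}.

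\subsection{Main Results}
Consider a joint distribution
\begin{equation}\label{eq:pmf}
P_QP_S\,P_{TV_{11}V_{12}|SQ}\,P_{UX|V_{11}Q}\,P_{YZ|XS}\,P_{V_2|TU_0ZQ},
\end{equation}
where $U_0$ is a function of $U$. Let $T_0$ be a random variable that is both a function of $T$ and a function of $V_{11}$. Put
\[
K=(V_{11},U,X),\qquad O=(U_0,Z).
\]
We call the choice \emph{admissible} if
\begin{align}
&T\text{ is constant, or }\ I(T;S|Q)<I(T;O|Q),\label{eq:A1}\\
&U_0\text{ is constant, or }\ I(U_0;V_{11}|Q)<I(U_0;Z|Q).\label{eq:A2}
\end{align}
Define
\begin{align*}
\Gamma&=I(T,V_{11};S|Q)+I(T;V_{11}|T_0,Q),\\
\kappa&=\min\{I(T;O|T_0,Q),\ I(T;O|Q)-I(T_0;S|Q)\},
\end{align*}
and consider the nonnegative tuples that satisfy, for some admissible choice and some function $h$,
\begin{align}
R&\le I(U;Y|Q)-I(U;V_{11}|Q)-[I(U_0;Y|Q)-I(U_0;Z|Q)]^+,\label{eq:R}\\
R_1&\ge I(V_{11};S|Q),\label{eq:R1a}\\
R_1&\ge\Gamma-\min\{\kappa,I(T;K,V_2|T_0,Q)\}+I(V_{12};S|K,T,V_2,Q),\label{eq:R1b}\\
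R_2&\ge I(V_2;Z|K,T,V_{12},Q),\label{eq:R2}\\
R_1+R_2&\ge\Gamma-\min\{\kappa,I(T;V_{11}|T_0,Q)\}+I(V_{12},V_2;S,Z|K,T,Q),\label{eq:sum}\\
D&\ge\E d\bigl(S,h(Q,K,T,V_{12},V_2)\bigr).\label{eq:D}
\end{align}
Let $\Rco(D)$ be the section at $D$ of their closed convex hull.

\begin{theorem}\label{th:inner}
For every $P_S$, $P_{YZ|XS}$, $d$ and $D$,
\[
\mathcal B_1(D)\subseteq\Rco(D)\subseteq\mathcal C(D).
\]
\end{theorem}

\emph{Discussion of auxiliary random variables:} The variables $Q,V_{11},V_{12},U,V_2$ have the same roles as in \eqref{eq:old}. The new variable $T$ is a description of the state addressed to the feedback helper. Its part $T_0$ is also decoded by the sender, who can put it on the channel. The new variable $U_0$ is the part of the communication codeword that the feedback helper decodes. The two descriptions $V_{11}$ and $T$ have total rate $\Gamma$, of which up to $\kappa$ is supplied by the feedback helper's own observation and need not be sent in $M_1$.

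\emph{Sketch of the achievability:} The state helper selects $(T^n,V_{11}^n,V_{12}^n)$ jointly, with $T^n$ taken from a codebook sparse enough to be decoded from $O^n$. The sender recovers $V_{11}^n$ and applies Gel'fand--Pinsker coding. The feedback helper decodes $U_0^n$ and then $T^n$, and uses both to form $V_2^n$. Finally, the estimator decodes $(T^n,V_{12}^n,V_2^n)$ jointly. The proof is in Section \ref{sec:inner}.

\subsection{Strict Improvement for Generic Channels}
Let $\hat{\mathcal S}$ be finite, and let $R_S(D)$ be the rate-distortion function of the state. Fix $D$ with $0<R_S(D)<\infty$ and a test channel $P_{\hat S|S}$ that attains $R_S(D)$. For $\hat s$ of positive probability, put
\[
W(z|x,\hat s)=\sum_sP_{S|\hat S}(s|\hat s)P_{Z|XS}(z|x,s).
\]
Call $W$ \emph{nondegenerate} if it is neither a function of $(z,x)$ alone nor a function of $(z,\hat s)$ alone. Let $R^*=\max_{P_{UX|\hat S}}[I(U;Y)-I(U;\hat S)]$ be the Gel'fand--Pinsker capacity with state $\hat S$.

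\begin{theorem}\label{th:strict}
In this setting, every triple in $\mathcal C(D)$ satisfies $R_1+R_2\ge R_S(D)$. Moreover:
\begin{enumerate}
\item If $W$ is nondegenerate, there is $\delta>0$ such that
\begin{equation}\label{eq:segment}
\bigl((1-\lambda)R^*,\ R_S(D)-\lambda\delta,\ \lambda\delta\bigr)\in\Rco(D)\qquad\text{for all }\lambda\in[0,1].
\end{equation}
\item If $P_{Z|XS}$ is strictly positive and $\gamma=\min_{z,x,s,x',s'}P_{Z|XS}(z|x,s)/P_{Z|XS}(z|x',s')$, then every triple in $\mathcal B_k(D)$ satisfies
\begin{equation}\label{eq:oldlinear}
R_1+(1-\gamma^k)R_2\ge R_S(D).
\end{equation}
\end{enumerate}
Under both hypotheses, the points \eqref{eq:segment} with $\lambda>0$ are sum-rate optimal and lie outside the closure of $\mathcal B_k(D)$ for every $k$.
\end{theorem}

Suppose $|\mathcal X|,|\mathcal Z|\ge2$. Since $\hat S$ is not independent of $S$, degeneracy of $W$ confines $P_{Z|XS}$ to two proper affine subspaces of the set of channels. Hence both hypotheses hold for Lebesgue-almost every channel.

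\begin{remark}
Theorem \ref{th:strict} also answers the question in \cite[Remark 1]{cbos}. Given a code of length $k$, the choice $U=M$, $V_{11}=V_{12}=M_1$, $V_2=M_2$ and Fano's inequality show that the multi-letter regions approach every achievable tuple. Under the two hypotheses they therefore improve on the single-letter region \eqref{eq:old}, yet no fixed number of letters suffices.
\end{remark}

\subsection{Capacity-achieving Case: Additive Channels with Uniform State}\label{sec:additive}
Let $\mathcal X=\mathcal S=\G$ be a finite abelian group with $|\G|\ge2$, and let $S$ be uniform. Suppose that $\G$ acts on $\mathcal Y$ and on $\mathcal Z$, with the actions written additively, and that
\begin{equation}\label{eq:additive}
Y=N_Y+X+S,\qquad Z=N_Z+X+S,
\end{equation}
where $(N_Y,N_Z)\in\mathcal Y\times\mathcal Z$ is independent of $(X,S)$. This includes modulo-additive noise, erasures, and all binary-input symmetric channels with input $X\oplus S$. Put $\bY=N_Y+S$ and $\bZ=N_Z+S$. We assume that $\bZ$ is \emph{less noisy} than $\bY$, that is, $I(L;\bZ)\ge I(L;\bY)$ for every joint law of a variable $L$ and the input of these two channels. Perfect feedback, $Z=Y$, is a special case.

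For a joint distribution $P_SP_{AB|S}P_{\bY\bZ|S}P_{C|AB\bZ}$, consider the inequalities
\begin{equation}\label{eq:add}
\begin{aligned}
R&\le I(A;\bY),\\
R_1&\ge I(A;S)+I(B;S|A,\bZ),\\
R_2&\ge I(C;\bZ|A,B),\\
R_1+R_2&\ge I(A,B;S)+I(C;\bZ|A,B).
\end{aligned}
\end{equation}
Under \emph{logarithmic loss}, $\hat s$ is a strictly positive distribution on $\G$ and $d(s,\hat s)=-\log\hat s(s)$. A \emph{difference distortion measure} has $\hat{\mathcal S}=\G$ and $d(s,\hat s)=\rho(s-\hat s)$, where $\rho(0)=0$ and $\rho>0$ elsewhere.

\begin{theorem}\label{th:cap}
Consider the channel \eqref{eq:additive} with uniform state and $\bZ$ less noisy than $\bY$.
\begin{enumerate}
\item Under logarithmic loss, $\mathcal C(D)=\Rco(D)$ for every $D\ge0$. This region consists of the nonnegative triples satisfying \eqref{eq:add} for some $(A,B,C)$ with $H(S|A,B,C)\le D$.
\item Suppose also that $P_{\bY|S}$ and $P_{\bZ|S}$ are strictly positive and that the distributions $P_{\bY|S=s}$ are distinct. For every difference distortion measure there is $D_0>0$ such that $\mathcal C(D)=\Rco(D)$ for $0\le D<D_0$. This region consists of the nonnegative triples satisfying \eqref{eq:add} with $C$ constant, $B$ taking values in $\G$, and $\E\rho(S-B)\le D$.
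\end{enumerate}
It suffices to take $|\mathcal A|\le|\G|+5$, at most $|\G|+4$ values for $B$, and at most $|\mathcal Z|+2$ values for $C$. The triples described in part 2 belong to $\Rco(D)$ for every $D$, without the additional hypotheses.
\end{theorem}

In the optimal scheme the sender cancels the state only partly. The state helper chooses the cancellation so that the \emph{residual} state is jointly typical with a codeword of a good channel code. The feedback helper can then decode that codeword.

\section{Examples and Applications}\label{sec:examples}
\subsection{Binary Symmetric Channels}
Let $\G=\{0,1\}$, $N_Y\sim\mathrm{Bernoulli}(p)$ and $N_Z\sim\mathrm{Bernoulli}(q)$ with $0<q\le p<\frac12$, and use Hamming distortion. Put $g(t)=H_b(t*q)-H_b(t)$. By \cite{wz}, the Wyner--Ziv function of $S$ with side information $\bZ$ equals $g(D)$ for $0\le D\le d_c$, where $d_c\in(0,q)$ solves $g(d_c)=(d_c-q)g'(d_c)$.

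\begin{corollary}\label{cor:bin}
For $0\le D\le d_c$, the region $\mathcal C(D)=\Rco(D)$ is the union over $e\in[0,\frac12]$ of
\[
R\le1-H_b(e*p),\qquad R_1\ge1-H_b(e*q)+g(t),\qquad R_1+R_2\ge1-H_b(t),
\]
where $t=\min\{e,D\}$ and the rates are nonnegative.
\end{corollary}

\emph{Converse:} Apply Lemma \ref{lem:outer} below and define $e$ by $H(\bY|A)=H_b(e*p)$. The channel to $\bY$ is obtained from $S$, and also from $\bZ$, by a binary symmetric channel. Mrs.\ Gerber's lemma \cite[Sec.~2.1]{egk} therefore gives $H(S|A)\le H_b(e)$ and $H(\bZ|A)\le H_b(e*q)$. Also, $I(A,B';S|\bZ)$ is at least the Wyner--Ziv function at the distortion of the code. Use \eqref{eq:psi} and pass to a subsequence of codes on which $e$ converges. We obtain the bound on $R$ and
\[
R_1\ge1-H_b(e),\qquad R_1\ge1-H_b(e*q)+g(D),\qquad R_1+R_2\ge1-H_b(D).
\]
The first inequality settles the case $e\le D$, and the other two settle the case $e>D$.

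\emph{Achievability:} In \eqref{eq:add}, take $C$ constant and let $A-B-S$ be a cascade of binary symmetric channels with $\Pr\{B\ne S\}=t$ and $\Pr\{A\ne S\}=e$. \hfill$\square$

At $R=0$ and $g(D)\le R_1<1-H_b(D)$, the least feedback rate is thus $1-H_b(D)-R_1$. By \eqref{eq:oldlinear}, the bound \eqref{eq:old} requires at least $(1-q)/(1-2q)$ times as much. This factor is unbounded as $q\to\frac12$.

\subsection{Lossless Estimation with Perfect Feedback}
Let $\G=\mathbb Z_m$ and $Y=Z=X+S+N$, where $P_N$ is a mixture, with positive weights, of the point mass at $0$ and the uniform distribution. We use Hamming distortion.

\begin{corollary}\label{cor:m}
The region $\mathcal C(0)=\Rco(0)$ consists of the nonnegative triples with
\[
R\le\log m-H(N),\qquad R_1\ge R+H(N),\qquad R_1+R_2\ge\log m.
\]
For every $k$, a triple in $\mathcal B_k(0)$ with $R_1=H(N)$ has $R_2\ge\log m$.
\end{corollary}

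For $m\ge3$ we can choose $H(N)=\log m-1$. At the corner $R=0$, $R_1=H(N)$, one feedback bit per symbol then suffices, whereas each $\mathcal B_k(0)$ requires $\log m$ bits.

\begin{IEEEproof}
In Theorem \ref{th:cap}, $D=0$ forces $B=S$. The bound on $R_1$ becomes $I(A;\bZ)+H(N)$, and $I(A;\bZ)$ ranges over $[0,\log m-H(N)]$. This gives the region.

For the second claim, let $k=1$ and use \eqref{eq:o1} and \eqref{eq:o2} below. If $R_1=H(N)$, then
\[
\log m-H(N)\le I(S;V_2|K,Q)\le I(S;Z|K,Q)\le\log m-H(N).
\]
So $I(S;Z|V_2,K,Q)=0$, and $Z$ is uniform given $(K,Q)$. The channel matrix is nonsingular, so $S$ is also uniform given $(K,Q)$, and different values of $Z$ give different posteriors on $S$. These posteriors do not change when $V_2$ is revealed. Hence $Z$ is a function of $(V_2,K,Q)$. Then $\nu=H(N)$ in \eqref{eq:o2}, which gives $R_2\ge\log m$. Kronecker powers of a nonsingular matrix are nonsingular, so the argument applies to every $k$.
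\end{IEEEproof}

\section{Proof of Theorem \ref{th:inner}}\label{sec:inner}
\subsection{Inclusion of the Earlier Bound}\label{sec:incl}
Take $T$ and $U_0$ constant. Then $\kappa=0$ and $\Gamma=I(V_{11};S|Q)$. By \eqref{eq:pmf}, the bounds \eqref{eq:R}--\eqref{eq:sum} become \eqref{eq:old} with $X$ added to the conditioning in the terms that involve $(S,Z)$. This does not increase those terms, because $X-(Q,U,V_{11},S,Z)-(V_{12},V_2)$ is a Markov chain. Hence $\mathcal B_1(D)\subseteq\Rco(D)$.

\subsection{Coding Scheme}
We use the random binning method of Yassaee, Aref and Gohari.

\begin{lemma}[{\cite[Theorem 1]{yag}}]\label{lem:osrb}
Let $(L^n,L_1^n,\dots,L_m^n)$ be i.i.d. For each $j$, assign to every sequence $l_j^n$ an independent uniform bin index of rate $r_j>0$. Suppose that $\sum_{j\in\mathcal J}r_j<H((L_j)_{j\in\mathcal J}|L)$ for every nonempty $\mathcal J$. Then the joint law of $L^n$ and the $m$ bin indices approaches the product of $P_{L^n}$ and the uniform law, in total variation averaged over the binnings.
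\end{lemma}

Fix an admissible choice and $h$. By time sharing and closure, we may assume that \eqref{eq:R1a}--\eqref{eq:sum} are strict and that either $R=0$ or \eqref{eq:R} is strict. All terminals share an i.i.d.\ sequence $Q^n$, and in this section every information quantity is conditioned on $Q$. We replace $V_{12}$ by $(T,V_{11},V_{12})$, which changes none of the bounds.

\emph{Codebook generation:} We use the following independent random binnings. The \emph{preset} indices will be known to all terminals. Indices of rate zero are omitted.
\[
\begin{array}{l|ccccccc}
\text{sequence}&T_0^n&T^n&V_{11}^n&V_{12}^n&U_0^n&U^n&V_2^n\\\hline
\text{rate of the preset index}&a_0&a_1&a_{11}&a_{12}&b_0&b_1&a_2\\
\text{second index}&&&M_{11}&M_{12}&&M&M_2\\
\text{its rate}&&&r_{11}&r_{12}&&R&R_2
\end{array}
\]
For small $\epsilon>0$, set
\begin{align*}
a_0&=[\min\{H(T_0|O),H(T_0|S)\}-\epsilon]^+,&a_1&=H(T|O)-a_0+\epsilon,\\
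a_{11}&=[\min\{H(V_{11}|S),H(T,V_{11}|S)-a_1\}-a_0-\epsilon]^+,&r_{11}&=H(V_{11})-a_0-a_{11}+\epsilon,\\
a_{12}&=[H(V_{12}|S)-a_0-a_1-a_{11}-\epsilon]^+,&r_{12}&=R_1-r_{11},\\
b_1&=\max\{H(U|U_0,Y),H(U|Y)-b_0\}+\epsilon,&b_0&=H(U_0|Z)+\epsilon,\\
a_2&=[H(V_2|T,O)-\epsilon]^+.
\end{align*}
As exceptions, $a_1=0$ if $T$ is constant, $b_0=0$ if $U_0$ is constant, and $b_1=0$ if $R=0$. The corresponding decoding steps are then skipped.

At $\epsilon=0$ every argument of $[\cdot]^+$ is nonnegative, by \eqref{eq:A1}. Note also that $\Gamma=H(V_{11})+H(T|T_0)-H(T,V_{11}|S)$. Substitution shows that, as $\epsilon\to0$,
\begin{align}
a_1&\to H(T|T_0)-\kappa,\label{eq:l1}\\
r_{11}&\to\max\{I(V_{11};S),\Gamma-\kappa\},\label{eq:l2}\\
t_1:=a_{12}+r_{12}&\to R_1-\Gamma+\kappa+H(V_{12}|T,V_{11},S),\label{eq:l3}\\
t_2:=a_2+R_2&\to R_2+H(V_2|T,O),\label{eq:l4}\\
b_0+b_1&\to H(U|Y)+[I(U_0;Y)-I(U_0;Z)]^+\quad\text{if }R>0.\label{eq:l5}
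\end{align}
By \eqref{eq:R1a}, \eqref{eq:R1b} and \eqref{eq:l2}, $r_{12}>0$ for small $\epsilon$.

Given the binnings, let $\mathsf P$ be the joint law of i.i.d.\ sequences with distribution \eqref{eq:pmf} and of their bin indices. In the actual scheme, the preset indices and $M$ are instead independent and uniform. The terminals sample from conditional laws of $\mathsf P$, defined arbitrarily on null events. To \emph{decode} a sequence means to find the unique candidate that has the known bin indices and is jointly typical with the known sequences; a default is used if this fails.

\emph{Encoding at the state helper:} Sample $V_{12}^n$, which includes $T^n$ and $V_{11}^n$, given $S^n$ and the first four preset indices. Send $M_1=(M_{11},M_{12})$.

\emph{Encoding at the sender:} Decode $V_{11}^n$ from $M_{11}$ and the preset indices of $T_0^n$ and $V_{11}^n$. Sample $(U^n,X^n)$ given $V_{11}^n$, $M$ and the preset indices of $U_0^n$ and $U^n$. Transmit $X^n$.

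\emph{Encoding at the feedback helper:} Decode $U_0^n$ from $Z^n$, and then $T^n$ from $O^n$. Sample $V_2^n$ given $(T^n,O^n)$ and its preset index. Send $M_2$.

\emph{Decoding at the receiver:} Decode $U^n$ from $Y^n$ and output its index $M$.

\emph{State estimation:} Decode $(V_{12}^n,V_2^n)$ from $K^n$, $M_{12}$, $M_2$ and the preset indices. Apply $h$ symbol by symbol.

\subsection{Error Analysis}
\emph{Decoding errors under $\mathsf P$:} For each class of wrong candidates, the number of typical candidates has exponent at most a conditional entropy, up to a term that vanishes with the typicality parameter. By the union bound, the class is harmless if this entropy is less than the total rate of the known indices of the components that are wrong. Our choices give
\begin{align*}
&\text{sender:}&&a_0+a_{11}+r_{11}>H(V_{11}),\quad a_{11}+r_{11}>H(V_{11}|T_0);\\
&\text{feedback helper:}&&b_0>H(U_0|Z),\quad a_0+a_1>H(T|O),\quad a_1>H(T|T_0,O);\\
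&\text{receiver:}&&b_0+b_1>H(U|Y),\quad b_1>H(U|U_0,Y).
\end{align*}
Here we used $a_0\le H(T_0|O)\le H(T_0)$. The estimator has five classes of wrong candidates:
\[
\begin{array}{ccc|l}
T^n&V_{12}^n&V_2^n&\text{sufficient condition}\\\hline
\text{correct}&\text{wrong}&\text{correct}&t_1>H(V_{12}|K,T,V_2)\\
\text{wrong}&\text{wrong}&\text{correct}&a_1+t_1>H(T|K,V_2)+H(V_{12}|K,T,V_2)\\
\text{correct}&\text{correct}&\text{wrong}&t_2>H(V_2|K,T,V_{12})\\
\text{correct}&\text{wrong}&\text{wrong}&t_1+t_2>H(V_{12},V_2|K,T)\\
\text{wrong}&\text{wrong}&\text{wrong}&a_1+t_1+t_2>H(T|K)+H(V_{12},V_2|K,T)
\end{array}
\]
By \eqref{eq:pmf}, we have $H(T|K)=H(T|V_{11})$ and
\begin{align*}
H(V_{12}|K,T,V_2,S)&=H(V_{12}|T,V_{11},S),\\
H(V_2|K,T,V_{12},Z)&=H(V_2|T,O),\\
H(V_{12},V_2|K,T,S,Z)&=H(V_{12}|T,V_{11},S)+H(V_2|T,O).
\end{align*}
Insert these identities and the limits \eqref{eq:l1}, \eqref{eq:l3} and \eqref{eq:l4}. The first two rows become the strict form of \eqref{eq:R1b}, the third that of \eqref{eq:R2}, and the last two that of \eqref{eq:sum}. So for small $\epsilon$, with probability tending to one on average over the binnings, all decodings succeed and all sequences are jointly typical.

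\emph{Passing to the actual scheme:} Apply Lemma \ref{lem:osrb} to each of three groups of indices.
\begin{itemize}
\item The first four preset indices, given $S^n$. It suffices that $a_0<H(T_0|S)$ if $a_0>0$; that $a_0+a_1<H(T|S)$ if $a_1>0$; that $a_0+a_{11}<H(V_{11}|S)$ and $a_0+a_1+a_{11}<H(T,V_{11}|S)$ if $a_{11}>0$; and that the sum of all four rates is less than $H(V_{12}|S)$ if $a_{12}>0$. The second condition follows from \eqref{eq:A1}, and the others hold by construction.
\item $M$ and the preset indices of $U_0^n$ and $U^n$, given $V_{11}^n$. We have $b_0<H(U_0|V_{11})$ if $b_0>0$, by \eqref{eq:A2}. We have $b_0+b_1+R<H(U|V_{11})$ if $R>0$, by \eqref{eq:R} and \eqref{eq:l5}.
\item The preset index of $V_2^n$, given $(T^n,O^n)$. We have $a_2<H(V_2|T,O)$ if $a_2>0$.
\end{itemize}
Factor $\mathsf P$ in the following order: $(Q^n,S^n)$, the first group, $V_{12}^n$, the second group, $(U^n,X^n)$, $(Y^n,Z^n)$, the third group, $V_2^n$. By \eqref{eq:pmf}, the factor for each group depends only on $Q^n$ and the sequences listed with it above. Replace these three factors by uniform laws, starting with the last. Each replacement changes the joint law by a vanishing expected total variation.

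The resulting law is that of the actual scheme when the sender and the feedback helper are given the true sequences in place of their decoded versions. This aided scheme and the actual scheme can be coupled to agree until the first decoding error. Hence, in the actual scheme too, the probability of a decoding error or of atypical sequences tends to zero.

\emph{Fixing the code:} The binnings, $Q^n$, the preset indices and the sampling randomness are independent of $M$, $S^n$ and the channel. We fix a realization for which the failure probability is at most its average. This gives a deterministic code. In the absence of failure, the typical average lemma bounds the distortion by the right side of \eqref{eq:D} plus an arbitrarily small amount. Under failure the distortion is bounded, since $h$ has finite range. This completes the proof. \hfill$\square$

\section{Converse Proofs}\label{sec:converse}
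\subsection{Converse Parts of Theorem \ref{th:strict}}
For any code, $n(R_1+R_2)\ge I(S^n;M,M_1,M_2)\ge I(S^n;\hat S^n)$. The converse of the rate-distortion theorem gives $R_1+R_2\ge R_S(D)$.

Now take a triple in $\mathcal B_1(D)$. By Section \ref{sec:incl}, it satisfies \eqref{eq:R1b} and \eqref{eq:sum} with $T$ and $U_0$ constant. We have $I(V_{11};S|Q)=I(K,Q;S)$ and $I(K,Q,V_{12},V_2;S)\ge R_S(D)$. The chain rule gives
\begin{align}
R_1&\ge R_S(D)-I(S;V_2|K,Q),\label{eq:o1}\\
R_1+R_2&\ge R_S(D)+\nu,\qquad\nu:=I(V_2;Z|S,K,Q)=I(V_2;Z|S,X,Q).\label{eq:o2}
\end{align}
For all $x,s,q$ we have $P_{Z|X=x,S=s}\ge\gamma P_{Z|Q=q}$ entrywise. Thus the first law is a mixture in which the second has weight $\gamma$. Mutual information across $P_{V_2|Z,Q=q}$ is concave and nonnegative in the input law, so $\nu\ge\gamma I(V_2;Z|Q)$. Therefore
\[
I(S;V_2|K,Q)\le I(S,K;V_2|Q)=I(V_2;Z|Q)-\nu\le\frac{1-\gamma}{\gamma}\,\nu .
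\]
Adding $\gamma$ times \eqref{eq:o1} to $1-\gamma$ times \eqref{eq:o2} proves \eqref{eq:oldlinear} for $k=1$. The $k$-fold product has constant $\gamma^k$ and rate-distortion function $kR_S(D)$, which gives the general case. \hfill$\square$

\subsection{An Outer Bound for Additive Channels}
When $(A,B)-S-\bZ$ is a Markov chain, the bound on $R_1$ in \eqref{eq:add} has three equal forms:
\begin{equation}\label{eq:psi}
\psi(A,B):=I(A;S)+I(B;S|A,\bZ)=I(A;\bZ)+I(A,B;S|\bZ)=I(A,B;S)-I(B;\bZ|A).
\end{equation}
In each part of Theorem \ref{th:cap}, the set of tuples $(R,R_1,R_2,D)$ described by \eqref{eq:add} is convex, since a time-sharing variable can be included in $A$. Carath\'eodory's theorem gives the cardinality bounds. For $A$, preserve $P_S$, the four rate bounds and the distortion. For $B$ given $A=a$, preserve the conditional law of $S$ and the conditional versions of $H(S|B)$, $H(S|B,\bZ)$, $I(C;\bZ|B)$ and the distortion. For $C$ given $(A,B)=(a,b)$, preserve the conditional law of $\bZ$ and the conditional versions of $H(\bZ|C)$ and $H(S|C)$. The sets are therefore closed, and we may ignore vanishing terms.

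Fix a code, and let $D$ now denote its distortion. Put $J=(M,M_1)$, $\bY_i=Y_i-X_i$ and $\bZ_i=Z_i-X_i$. The triples $(S_i,\bY_i,\bZ_i)$ are i.i.d.\ and independent of $M$, and $J$ determines $X^n$. Let $\tau$ be an independent uniform index in $[1:n]$, let $(S,\bY,\bZ,\hat S)$ be the symbols at time $\tau$, and define
\[
A=(\tau,J,\bZ_{\tau+1}^n),\qquad B=S^{\tau-1},\qquad B'=(S^{\tau-1},\bZ^{\tau-1}),\qquad C=M_2.
\]

\begin{lemma}\label{lem:outer}
The chains $(A,B')-S-(\bY,\bZ)$ and $C-(A,B,\bZ)-(S,\bY)$ are Markov, and $\hat S$ is a function of $(A,B',\bZ)$. If the error probability tends to zero, then
\[
R\le I(A;\bY)+o(1),\qquad R_1\ge\psi(A,B)=\psi(A,B'),\qquad R_1+R_2\ge I(A,\hat S;S).
\]
\end{lemma}

\begin{IEEEproof}
Condition on $\tau=i$. The first chain holds because the noise at time $i$ is independent of $(A,B',S)$. The triple $(A,B',\bZ)$ determines $J$ and $Z^n$, hence $M_2$ and $\hat S$. In particular, $C$ is a function of $(A,B,\bZ)$ and $N_Z^{i-1}$. The latter is independent of $(A,B,S,\bY,\bZ)$, which gives the second chain.

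Adding an independent uniform element of $\G$ to $Y_i$ produces the law of $\bY$, so $H(Y_i)\le H(\bY)$. By Fano's inequality,
\[
nR-o(n)\le I(J;Y^n)\le nH(\bY)-H(\bY^n|J)=\sum_iI(J,\bY_{i+1}^n;\bY_i)\le\sum_iI(J,\bZ_{i+1}^n;\bY_i).
\]
The last step is the argument of \cite{nw}. For $j=i+1,\dots,n$ in turn, replace $\bY_j$ by $\bZ_j$. Given $L=(J,\bZ_{i+1}^{j-1},\bY_{j+1}^n)$, the chain $\bY_i-S_j-(\bY_j,\bZ_j)$ is Markov with the original channel. The less noisy condition thus gives $I(\bY_i;\bY_j|L)\le I(\bY_i;\bZ_j|L)$.

Since $J-S^n-\bZ^n$ is Markov,
\begin{align*}
nR_1\ge I(J;S^n)&=I(J;\bZ^n)+I(J;S^n|\bZ^n)\\
&=\sum_i\bigl[I(J,\bZ_{i+1}^n;\bZ_i)+I(J,\bZ_{i+1}^n,S^{i-1},\bZ^{i-1};S_i|\bZ_i)\bigr]=n\psi(A,B').
\end{align*}
Deleting $\bZ^{i-1}$ removes only the independent noise $N_Z^{i-1}$, so $\psi(A,B')=\psi(A,B)$. Finally,
\[
n(R_1+R_2)\ge I(J,M_2;S^n,\bZ^n)=\sum_iI(J,M_2,S_{i+1}^n,\bZ_{i+1}^n;S_i,\bZ_i)\ge nI(A,\hat S;S).
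\]
\end{IEEEproof}

\subsection{Converse of Theorem \ref{th:cap} for Logarithmic Loss}
As in \cite{cw}, we bound the distortion by an entropy and then examine extreme points. We have
\[
nD\ge H(S^n|J,M_2)=\sum_iH(S_i|J,M_2,S^{i-1})\ge nD^*,\qquad D^*:=H(S|A,B,C).
\]
Furthermore,
\begin{align*}
n(R_1+R_2+D)&\ge H(M_1,M_2|M)+H(S^n|J,M_2)=n\log|\G|+H(M_2|S^n,J)\\
&\ge n\log|\G|+\sum_i\bigl[H(\bZ_i|S_i)-H(\bZ_i|S^n,J,M_2,\bZ_{i+1}^n)\bigr]\\
&\ge n\bigl[\log|\G|+I(C;\bZ|A,B,S)\bigr]=n(\Sigma+D^*),
\end{align*}
where $\Sigma=I(A,B;S)+I(C;\bZ|A,B)$. The last equality uses the second Markov chain of Lemma \ref{lem:outer}.

Write $\psi=\psi(A,B)$. By \eqref{eq:psi}, $\Sigma-\psi\ge I(C;\bZ|A,B)\ge0$. The bounds $R_1\ge\psi$, $R_2\ge0$, $D\ge D^*$ and $R_1+R_2+D\ge\Sigma+D^*$ imply that $(R_1,R_2,D)$ is coordinatewise at least a convex combination of
\[
(\psi,\ \Sigma-\psi,\ D^*),\qquad(\Sigma,\ 0,\ D^*),\qquad(\psi,\ 0,\ D^*+\Sigma-\psi).
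\]
The first point satisfies \eqref{eq:add} with the variables $(A,B,C)$. The other two have $R_1\ge I(A;S)$ and $R_1+D\ge\log|\G|$. Each is therefore at least a convex combination of $(I(A;S),0,H(S|A))$ and $(\log|\G|,0,0)$. These two points satisfy \eqref{eq:add} with the same $A$, with $C$ constant, and with $B$ constant or $B=S$, respectively. All the points allow $R=I(A;\bY)$, so convexity completes the proof. \hfill$\square$

\subsection{Converse of Theorem \ref{th:cap} at Low Distortion}
The estimator in Lemma \ref{lem:outer} may depend on $\bZ$. The next lemma removes this dependence at no cost. An analogous coincidence of inner and outer bounds at low distortion was proved for two-terminal source coding by Chen, Sun and Xu \cite{csx}, also by refining and perturbing the auxiliary variables. Their theorem concerns a fixed pair of sources without a message, and we do not use it.

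\begin{lemma}\label{lem:low}
Under the hypotheses of part 2 of Theorem \ref{th:cap}, there is $D_0>0$ with the following property. Let $(A,B)-S-(\bY,\bZ)$ be Markov, $\hat S=h(A,B,\bZ)$, and $\E\rho(S-\hat S)\le D_0$. Then there are $(A^*,B^*)-S-(\bY,\bZ)$, with $B^*\in\G$, such that
\begin{align*}
I(A^*;\bY)&\ge I(A;\bY),&\psi(A^*,B^*)&\le\psi(A,B),\\
I(A^*,B^*;S)&\le I(A,\hat S;S),&\E\rho(S-B^*)&\le\E\rho(S-\hat S).
\end{align*}
\end{lemma}

Applying this lemma to $(A,B')$ in Lemma \ref{lem:outer} proves the converse of part 2.

\begin{IEEEproof}
It is enough to find variables and an estimator that is a function of $(A^*,B^*)$, because replacing $B^*$ by that estimator increases neither rate. Let $w>0$ be the least entry of $P_{\bY|S}$ and $P_{\bZ|S}$. Let $\rho_-$ and $\rho_+$ be the least and greatest nonzero values of $\rho$. Define $\theta\in(0,w)$ by
\[
w\log(w/\theta)=1+\log|\G|.
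\]
The positive constants $c_1,c_2,c_3$ below depend only on the channels and on $\rho$. We use the inequality
\begin{equation}\label{eq:kl}
D_{\rm KL}\bigl(\mathrm{Bernoulli}(\alpha)\,\|\,\mathrm{Bernoulli}(\beta)\bigr)\ge\alpha\log(1/\beta)-1.
\end{equation}
First replace $\hat S$ by a function of $(A,\hat S)$ of least distortion. This does not increase $I(A,\hat S;S)$. Afterwards, $\hat s$ is a best estimate of $S$ given $(A,\hat S)=(a,\hat s)$.

\emph{Step 1: Removing the dependence on $\bZ$.} Let $Z'$ be a second output of $P_{\bZ|S}$ with independent noise, and put $B_1=h(A,B,Z')$. Then $(A,B_1,S)$ has the law of $(A,\hat S,S)$, and $(A,B,B_1)-S-(\bY,\bZ)$ is Markov. With $B_1$ as the estimate, only $\psi$ can change.

Let $\Phi$ be the indicator of $B_1\ne S$. Call $(a,b_1)$ \emph{noisy} if $\Pr\{\Phi=1|a,b_1\}>\theta$, and let $\pi$ be the probability of a noisy pair. Then $\pi\le D_0/(\theta\rho_-)$. Let $\Lambda$ be the indicator that $h(A,B,\cdot)$ is not constant, and let $\mu=\Pr\{\Lambda=1\}$. When $\Lambda=1$, some value of $Z'$ gives an error whatever $S$ is, so $\Pr\{\Phi=\Lambda=1\}\ge w\mu$. By \eqref{eq:psi},
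\begin{align*}
\psi(A,B_1)-\psi(A,B)&=I(B_1;S|A,B,\bZ)-I(B;S|A,B_1,\bZ)\\
&\le\mu\log|\G|-I(\Lambda;\Phi|A,B_1,\bZ).
\end{align*}
If $(a,b_1)$ is not noisy, then $\Pr\{\Phi=1|a,b_1,z\}\le\theta/w$ for all $z$. Write the last mutual information as an average of divergences between laws of $\Phi$. Keep only the terms with $\Lambda=1$ and a pair that is not noisy, and apply \eqref{eq:kl}. This gives
\[
I(\Lambda;\Phi|A,B_1,\bZ)\ge(w\mu-\pi)\log(w/\theta)-\mu .
\]
By the choice of $\theta$, we obtain $\psi(A,B_1)\le\psi(A,B)+\pi\log(w/\theta)$. If $\pi=0$, we are done.

\emph{Step 2: Revealing the state on noisy pairs.} Let $\Xi=(B_1,S)$ if $(A,B_1)$ is noisy, and $\Xi=\ast$ otherwise. Put $A_1=(A,\Xi)$. Use the estimate $S$ on noisy pairs and $B_1$ elsewhere; it is a function of $(A_1,B_1)$. The distortion falls by at least $\theta\rho_-\pi$.

On a noisy pair, optimality of $b_1$ gives $1-\max_sP(s|a,b_1)\ge\theta\rho_-/\rho_+$. The input laws with this property form a compact set. On it, the mutual information across $P_{\bY|S}$ is positive, because the rows of that channel are distinct. Hence
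\[
I(A_1;\bY)-I(A;\bY)\ge\sum_{(a,b_1)\text{ noisy}}P(a,b_1)\,I(S;\bY|a,b_1)\ge c_1\pi .
\]
Both $I(A,B_1;S)$ and $I(A,B_1;S|\bZ)$ rise by at most $\pi\log|\G|$ when $A$ is replaced by $A_1$. Also, $I(\Xi;\bZ|A=a)$ is at most the average divergence of $P_{\bZ|a,\xi}$ from $P_{\bZ|a,\ast}$, or from any fixed row of $P_{\bZ|S}$ if $P(\ast|a)=0$. Each such divergence is at most $\log(1/w)$, and the one for $\xi=\ast$ is zero. So $I(A;\bZ)$ rises by at most $\pi\log(1/w)$.

After Steps 1 and 2, the bound on $R$ has gained at least $c_1\pi$, the distortion has gained at least $\theta\rho_-\pi$, and each of the two helper-rate bounds has risen by at most $c_2\pi$.

\emph{Step 3: Converting the gains into rate.} Keep the law of $(A_1,B_1)$ and the estimator. Replace each conditional law $p$ of $S$ given $(A_1,B_1)$ by $p_\epsilon=(1-\epsilon)p+\epsilon u$, where $u$ is uniform and $0<\epsilon<1$. The state remains uniform. All conditional output probabilities are at least $w$, so output entropies are Lipschitz in the input law. Thus $I(A_1;\bY)$, $I(B_1;\bZ|A_1)$ and the distortion each change by at most $c_3\epsilon$.

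On the other hand, concavity of entropy gives
\[
H(p_\epsilon)-H(p)\ge\epsilon\frac{d}{d\epsilon}H(p_\epsilon)=\frac{\epsilon}{1-\epsilon}\bigl[D_{\rm KL}(u\|p_\epsilon)+D_{\rm KL}(p_\epsilon\|u)\bigr]\ge\epsilon\Bigl(\frac12\log\frac1\beta-1\Bigr).
\]
Here $\beta$ is the probability under $p_\epsilon$ that $S$ differs from its estimate. The last step applies data processing and \eqref{eq:kl} to this event, whose probability under $u$ is at least $\frac12$.

Take $\epsilon=\eta\pi$ with $\eta=\min\{\frac12,c_1/c_3,\theta\rho_-/c_3\}$. Then the gains of Step 2 cover the changes in $I(A_1;\bY)$ and in the distortion. The average of $\beta$ is at most $D_0/\rho_-+\epsilon\le2D_0/(\theta\rho_-)$. By Jensen's inequality and the third form in \eqref{eq:psi}, the total change in each helper-rate bound over the three steps is at most
\[
\pi\Bigl(c_2+\eta c_3+\eta-\frac\eta2\log\frac{\theta\rho_-}{2D_0}\Bigr).
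\]
This is negative for sufficiently small $D_0$, which depends only on the channels and on $\rho$.
\end{IEEEproof}

\section{Achievability of Theorems \ref{th:strict} and \ref{th:cap}}\label{sec:ach}
\subsection{Part 1 of Theorem \ref{th:strict}}
Since $W$ depends on $\hat s$, there is $x^*$ such that $\iota:=I(\hat S;Z)>0$ under the constant input $X=x^*$. By data processing, $\iota\le R_S(D)$. Since $W$ depends on $x$, there are two maps $\hat{\mathcal S}\to\mathcal X$ that differ at one point and induce different laws of $Z$. Let $\Theta$ be uniform on these two maps and independent of $(S,\hat S)$. Then $c:=I(\Theta;Z)>0$ under $X=\Theta(\hat S)$.

Let $Q\in\{1,2\}$ with $\Pr\{Q=1\}=\alpha$, and choose
\[
\begin{array}{c|cccc}
&T&T_0&V_{11}&X\\\hline
Q=1&\hat S&\text{constant}&\text{constant}&x^*\\
Q=2&\Theta&\Theta&(\hat S,\Theta)&\Theta(\hat S)
\end{array}
\]
with $V_2=T$ and with $U$ and $V_{12}$ constant. The estimator outputs $\hat S$. Condition \eqref{eq:A1} reads $\alpha R_S(D)<\alpha\iota+(1-\alpha)c$, which holds for small $\alpha>0$. We have $\Gamma=R_S(D)$, $\kappa=\alpha\iota$, $I(T;V_{11}|T_0,Q)=0$ and $I(T;K,V_2|T_0,Q)=\alpha H(\hat S)\ge\kappa$. Thus \eqref{eq:R1a}--\eqref{eq:sum} reduce to
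\[
R_1\ge R_S(D)-\alpha\iota,\qquad R_2\ge0,\qquad R_1+R_2\ge R_S(D).
\]
This gives \eqref{eq:segment} for $\lambda=1$, with $\delta=\alpha\iota$. The point $\lambda=0$ is obtained with $V_{11}=\hat S$ and $T,U_0,V_{12},V_2$ constant. Convexity gives the rest. \hfill$\square$

\subsection{Theorem \ref{th:cap}}
Fix $(A,B,C)$ as in \eqref{eq:add} and an estimator $h_0(A,B,C)$. If $I(B;\bZ|A)=0$, move $B$ into $A$ and make $B$ constant. By \eqref{eq:psi}, no bound gets worse.

Let $(Q,T,E)$ have the law of $(A,B,S)$. Let $V_{11}$ and $U=U_0$ be uniform on $\G$, independent of each other and of $(Q,T,E)$. If $I(A;\bZ)=0$, and hence $I(A;\bY)=0$, take $U=0$ instead. Put
\[
S=V_{11}+E,\qquad X=U-V_{11}.
\]
Then $S$ is uniform and independent of $(Q,T,E)$, and $X+S=U+E$. Generate $C'$ from $P_{C|AB\bZ}(\cdot|Q,T,Z-U)$. Take $V_2=(T,C')$, and let $T_0$ and $V_{12}$ be constant. This distribution has the form \eqref{eq:pmf}. The tuple $(Q,T,E,Y-U,Z-U,C')$ has the law of $(A,B,S,\bY,\bZ,C)$ and is independent of $(V_{11},U)$. Consequently,
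\begin{align*}
I(U;Y|Q)&=I(A;\bY),&I(U;Z|Q)&=I(A;\bZ),&I(U;V_{11}|Q)&=0,\\
I(T;S|Q)&=0,&\kappa=I(T;O|Q)&=I(B;\bZ|A),&I(T;V_{11}|Q)&=0,\\
I(V_{11};S|Q)&=I(A;S),&\Gamma&=I(A,B;S),&I(T;K,V_2|Q)&=H(T|Q)\ge\kappa,
\end{align*}
and $I(V_2;Z|K,T,Q)=I(V_2;S,Z|K,T,Q)=I(C;\bZ|A,B)$.

The choice is therefore admissible. The last term of \eqref{eq:R} vanishes by the less noisy condition, and by \eqref{eq:psi} the bounds \eqref{eq:R}--\eqref{eq:sum} are exactly \eqref{eq:add}. Translating $h_0(Q,T,C')$ by $V_{11}$ gives an estimator of $S$ with the distortion of $h_0$. Under logarithmic loss, take for $h_0$ the posterior mixed with a vanishing amount of the uniform law, so that the distortion tends to $H(S|A,B,C)$.

Hence both regions of Theorem \ref{th:cap} are contained in $\Rco(D)$, for every $D$. Together with Theorem \ref{th:inner} and Section \ref{sec:converse}, this proves Theorem \ref{th:cap}. \hfill$\square$

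\section{Conclusion}
The two helpers of an ISAC system can cooperate even without a link between them, because the state helper influences what the feedback helper observes. The resulting single-letter inner bound contains the earlier one and, for generic channels, reaches optimal points that no finite-letter extension of it contains. It is exact for the uniform-state additive channels and the distortion regimes of Theorem \ref{th:cap}. Within the additive class, our results do not determine the region for nonuniform states, for receivers with a better channel than the feedback helper, or for difference distortion measures at all distortion levels.

\end{document}
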